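# Hiding the Tails: Arrival Order Alone Can Backdoor Low-Memory Federated Learning of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. showed experimentally that Federated Learning (FL) can be backdoored on rare "edge-case" inputs, and left open whether some defense can prevent this. We exhibit a simple task on which every low-memory learner that learns the edge cases can be backdoored, even though all clients and all examples are honest.

The task is a three-component Gaussian mixture in $\mathbb R^d$ with an unknown direction. Its rare component has mass of order $p$ and 10% label noise. Each of $N$ clients participates once, and the adversary controls only their order of arrival. In random order, $O(d\log N)$ bits of memory suffice to learn the rare component. For suitable $N=\Theta(d)$ and $p=\Theta(1/N)$, moving an expected $O(1)$ clients forward flips the prediction of every learner that succeeds in random order with $o(Nd/\log^2N)$ bits. The learner cannot detect the attack. The same holds, with unlimited server memory, when $O(d\log N)$-bit messages are securely aggregated over cohorts of size $\omega(\log^2N)$.

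For $N$ up to $\exp(d^{1/10})$ and $pN$ between a constant and $d^{1/4}$, we show that resisting every order takes $(d/p)^{1\pm o(1)}$ bits. Storing a random sample of raw user data is therefore an essentially optimal defense. For each fixed number of passes, we also give a mixture on which $N^{1-o(1)}/d^2$ bits are still needed.

## 1 Introduction

In Federated Learning, a server trains a model from client messages without collecting the clients' data. In the cross-device setting a client typically takes part once, at a time that the server does not fully control [1]. Bagdasaryan et al. [2] showed that malicious clients can insert backdoors, and Sun et al. [3] found that simple defenses blunt these attacks. Wang et al. [4] then targeted *edge cases*, inputs from the tail of the distribution. Their attacks passed norm clipping, Krum and the geometric median. They also observed that stricter filters exclude honest clients with unusual data. They left open whether any defense succeeds.

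One negative answer is immediate. If the server cannot verify labels, it cannot tell attackers from an honest minority that holds the same data. But this argument applies equally to centralized learning, and it disappears once data can be authenticated. It does not tell us whether *being federated* creates a vulnerability.

We study an adversary that cannot add, remove or change any example. It can only decide when each honest client arrives. A centralized learner defeats this adversary by shuffling its data set. We show that a learner that does not keep the data may be unable to defeat it.

The reason is that an edge case is rare with respect to features that must themselves be learned. Early in training, an edge-case example looks like any other example. To recognize it later, the server must keep a large part of *every* early example. If it does not, moving an example to the start of training has the same effect as deleting it.

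**Our contributions.** Our lower bounds are unconditional. They allow the server to inspect raw examples and to use unlimited computation. The first result concerns any Gaussian mixture with identity covariances whose means are randomly embedded in $\mathbb R^d$.

**Theorem 1** (informal). *Move a few examples of one labeled component to random early positions, where they lie among examples of a common component with the same label. A one-pass, low-memory learner then behaves as it would on an honest sample from a population in which the first component is rarer.*

We apply this to a three-component *tail task*, whose edge group has mass of order $p$ and 10% label noise. The parameter range is given in (1) below. Call a learner *fair* if it learns the edge group when the order is random. Fair learners with $O(d\log N)$ bits exist.

**Theorem 2** (informal). *On the tail task, suppose that $N$ is within a constant factor of the smallest size in our range and that $pN$ is a large constant. Moving $O(1)$ clients in expectation undetectably backdoors every fair one-pass learner with $o(Nd/\log^2N)$ bits.*

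For comparison, the whole data set fits in $O(Nd\log N)$ bits.

**Theorem 3** (informal). *Learning the tail task in one pass under every order takes $(d/p)^{1\pm o(1)}$ bits.*

**Theorem 4** (informal). *For each fixed $R$ and $d^4\le N\le \exp(d^{1/10})$, some Gaussian mixture can be learned in one random-order pass with $O(d\log N)$ bits, but needs $N^{1-o(1)}/d^2$ bits in $R$ passes over an adversarial order.*

**The implication of reordering backdoors.** On the tail task, a one-pass system can have any two of three properties: it serves the rare group, it resists reordering, and it retains little of its users' data. It cannot have all three. This gives a quantitative form of the tension between fairness and robustness raised in [4]. Authenticating clients, certifying labels and verifying local computation do not help, because the attack passes all of these checks.

**Related Work.** Shumailov et al. [5] introduced data-ordering attacks and demonstrated ordering backdoors against SGD. BadSampler [6] degrades Byzantine-robust FL by manipulating how clean data is sampled. Recent work describes the effect of order on gradient training through commutators of updates [7, 8]. These works concern particular optimizers, whereas our theorems cover all algorithms with a given memory.

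Jagielski et al. [9] prove an impossibility result for poisoning attacks on subpopulations. Goldwasser et al. [10] and Bogdanov et al. [11] construct undetectable backdoors that a malicious trainer can plant. In our setting both the data and the trainer are honest. The deletion attack that we simulate is subtractive contamination, which is standard in robust statistics [12].

Memory and memorization lower bounds for learning are known [13–16], and [14–16] show that nearly whole examples may have to be retained. Those bounds already hold in random order, where our tasks are easy. Gaps between random and adversarial order are classical in streaming [17]. The closest learning result is that of Chen, Papadimitriou and Peng [18], who prove memory lower bounds for learning a sequence of specially constructed tasks. Theorem 2 differs in that it moves $O(1)$ points of an i.i.d. Gaussian sample, forces the wrong label, and cannot be detected.

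Our proofs use strong data processing in the spirit of [16, 19, 20], together with the entropy form of the Brascamp–Lieb inequality [21]. The reversed chain in Theorem 4 follows the idea of pointer chasing [22].

## 2 Reordering attacks for Federated Learning

There are $N$ clients. Each holds one example $(x,y)$, drawn independently from a common population.

A *learner with $S$ bits* reads the examples one at a time and is in one of at most $2^S$ states between examples. It has a free private random seed, and its transitions are arbitrary measurable maps that may depend on time. Its output is a function of its final state and its seed. The output may include a classifier, logs and an alarm. Learners make one pass unless stated otherwise.

A *schedule* is a randomized permutation of the clients. It may depend on the population and on the data, but not on the learner's seed. The *honest order* is the original i.i.d. order.

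**Gaussian populations.** Let $\pi$ be a law for a latent pair $(t,y)$, where $t\in\mathbb R^k$ and $y$ is a label. Let $W\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/d)$ entries. The matrix $W$ is drawn once and is unknown to the learner. An example from the population $P_\pi$ is
$$(Wt+z,\;y),\qquad (t,y)\sim\pi,\quad z\sim\mathcal N(0,I_d).$$
All probabilities include the draw of $W$. When $k=1$ we write $w$ for $W$.

For the tail task, we fix a sufficiently large absolute constant $C_0$ and assume
$$0<\rho\le3,\qquad \frac{C_0d}{\rho^2}\le N\le e^{d^{1/10}},\qquad C_0\le pN\le d^{1/4}.\tag{1}$$
Throughout, $\tau=10\sqrt{\log N}$, logarithms are natural, and asymptotic statements refer to $d\to\infty$.

**Definition 1** (tail task). For $b\in\{\pm1\}$ and $\alpha\in[p,9p]$, the latent law $\pi_{b,\alpha}$ has two parts.

- *Bulk*, of mass $1-\alpha$: the label $y$ is uniform on $\{\pm1\}$ and $t=\rho y$.
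- *Edge group*, of mass $\alpha$: here $t=\tau$, and $y=b$ with probability $0.9$.

The *edge accuracy* of a learner is the probability that its classifier outputs $b$ on a fresh input from the edge group.

The edge group lies far out in the tail of the feature $\langle w,x\rangle$. For $\rho=3$, the bulk can be classified with accuracy above 99%.

**Definition 2** (fair learner). A learner is *fair* if, in the honest order, its edge accuracy is at least $0.99$ for every $b$ and every $\alpha\in[p,9p]$.

We use three attacks. None of them needs any knowledge of the learner.

**(a) Queue jumping.** Suppose that
$$\pi=(1-\delta)\pi'+\delta\,\mathbf 1_{(t_1,y_*)},\tag{2}$$
where $\mathbf 1$ denotes a point mass. Suppose also that $\pi'$ has an atom $(t_0,y_*)$ of mass $q>0$. We call $(t_1,y_*)$ the *victim* and $(t_0,y_*)$ the *cover*.

Fix $1\le n\le N$. The attacker marks the examples drawn from the second term of (2). If there are at most $qn/2$ of them, it moves them to uniformly random positions among the first $n$, keeping the other examples in their relative order. Otherwise it does nothing.

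The attacker does not need to see latent variables. Given $W$, it can draw each mark from its conditional law given the example, which produces the same joint distribution. We use this device whenever we write a population as a mixture.

**(b) Blank start.** The attacker extracts from the bulk a long sequence of examples that is nearly independent of $w$. It presents this sequence first, with the decisive edge examples inside it.

**(c) Reversed chain.** When each rare group is needed to recognize the next one, the attacker hides the groups as in (b) and presents them in reverse order.

## 3 Reordering backdoors exist and are costly to prevent

This section states the results and explains the arguments. Complete proofs are in Appendix A.

**Theorem 1** (reordering $\Rightarrow$ deletion). *In the setting of attack (a), let*
$$\kappa=\delta N,\qquad \ell=|t_1-t_0|\ge1,\qquad e=(t_1-t_0)/\ell,\qquad s^2=\mathbb E_{\pi'}\langle t,e\rangle^2.$$
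*Consider any learner whose state after the $n$-th example has at most $S$ bits. Run it either on an attacked sample from $P_\pi$ or on an honest sample from $P_{\pi'}$. The total variation distance between the two laws of $(W,\text{output})$ is at most*
$$C\left(\ell\sqrt{\frac{\kappa S}{qnd}}+\ell s\sqrt{\frac{\kappa n}{d}}+\frac{\kappa\ell}{\sqrt{qn}}+\frac{\kappa\ell^2}{\sqrt d}\right),\tag{3}$$
*where $C$ is an absolute constant.*

*Proof sketch.* The attack adds $\ell We$ to a few random cover examples. A short prefix reveals little about $We$, so the learner cannot tell which examples matter. Its state carries about $S/(qn)$ bits on their normalized sum. Only a fraction of about $\kappa\ell^2/d$ of this information concerns $We$. ∎

The theorem holds even if $W$ is revealed after time $n$. Learning the features later does not recover what was discarded.

The tail task is easy in the honest order.

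**Proposition 1.** *Under (1), there is a fair learner with $O(d\log N)$ bits. Its accuracy on the bulk is at least $\Phi(0.99\rho)-o(1)$, where $\Phi$ is the standard normal distribution function.*

The learner averages $yx$ to estimate $w$, and then takes a vote among the later examples that lie in the tail.

**Theorem 2** (one attack against all fair learners). *For every $\varepsilon>0$ there is $c>0$ such that the following holds under (1) for large $d$. For each $b$, there is a schedule for the population $\pi_{b,9p}$ that moves at most $8pN$ clients forward in expectation. Every fair learner with*
$$S\le \frac{c\,d^2}{\rho^2\,(pN)^2\log^2N}$$
*then predicts the wrong label $-b$ on a fresh edge input with probability at least $0.99-\varepsilon$. Moreover, the law of $(w,\text{output})$ is within $\varepsilon$ in total variation of its law in an honest run on $\pi_{-b,\,p/(1-8p)}$.*

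*Proof sketch.* Hide correctly labeled edge examples until the naturally mislabeled ones form a 90% majority of the rest. What remains is an honest sample from another instance of the task. A fair learner must solve that instance. ∎

In particular, the bulk accuracy and the probability of an alarm are within $\varepsilon$ of their values in an unattacked run. For $N=\Theta(d/\rho^2)$ and $pN=\Theta(1)$, the memory threshold is $\Omega(Nd/\log^2N)$.

With more clients, the bound in Theorem 2 becomes a small part of the data set. An attacker who does not mind being noticed can force much more.

**Theorem 3** (the cost of resisting every order). *Assume (1).*

1. *Some learner with $O((d/p)\log N)$ bits has edge accuracy at least $0.99$ for every $b$, every $\alpha\in[p,9p]$ and every schedule.*
2. *For $\alpha=p$, there is a schedule under which every learner with $S\le(d/p)\,e^{-13\sqrt{\log N}}$ has edge accuracy at most $1/2+o(1)$ for some $b$.*

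*Proof sketch.* The defense stores the sum of $yx$ and a random sample of $O(1/p)$ raw examples. For the lower bound, rejection sampling extracts $N^{1-o(1)}$ bulk examples that look like pure noise. Theorem 1 applies to this long prefix with $s=0$. ∎

Since $1/p\ge N^{3/4}$, both bounds equal $(d/p)^{1\pm o(1)}$. At the top of the range (1), the memory needed rises from polynomial in $d$ in the honest order to $\exp(\Omega(d^{1/10}))$ in the worst order.

A second pass solves the tail task cheaply, because $w$ is known by then. However, no fixed number of passes is a general remedy.

**Definition 3** (chain task). Fix $R\ge1$, let $d^4\le N\le e^{d^{1/10}}$, and set $p=d/N$. Draw independent $w_1,\dots,w_{R+1}\sim\mathcal N(0,I_d/d)$, and put $v_j=(w_j+w_{j+1})/\sqrt2$.

- The bulk has mass $1-Rp$, uniform labels, and inputs $x\sim\mathcal N(3yw_1,I_d)$.
- For $1\le j\le R$, group $j$ has mass $p$ and inputs $x\sim\mathcal N(\tau v_j,(1-\tau^2/d)I_d)$.

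Labels are uniform in the groups $j<R$. Group $R$ is the edge group, and its label is $b$ with probability $0.9$.

**Theorem 4** (several passes). *For each fixed $R$, the chain task has the following properties.*

1. *Some one-pass learner with $O(d\log N)$ bits has edge accuracy $1-o(1)$ in the honest order.*
2. *There is a schedule, repeated in every pass, under which every $R$-pass learner with $S\le Nd^{-2}e^{-13\sqrt{\log N}}$ has edge accuracy at most $1/2+o(1)$ for some $b$.*

*Proof sketch.* Group $j$ can be recognized once $w_j$ is known, and it reveals $w_{j+1}$. In random order, one pass follows the whole chain. In reverse order, each pass advances by only one link. ∎

## 4 Consequences for defenses

**Robust aggregation.** Norm clipping, added noise, Krum, Multi-Krum and the geometric median are the defenses tested in [4]. Each keeps a model and at most one cohort of updates. Our lower bounds apply whenever these fit in the stated memory, for any architecture and any local training procedure.

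**Secure aggregation.** Under secure aggregation [23], consecutive clients form cohorts of size $m$. Each client computes a message from its example and from the server's broadcasts. The server sees only the cohort's sum, in a group of size at most $2^B$.

**Corollary 1.** *For all $\varepsilon,A>0$ there is $C'$ such that the following holds under (1) for large $d$. The conclusions of Theorem 2 apply to every fair one-pass protocol of this form with $B\le Ad\log N$ and $m\ge C'pN\log^2N$, even if the server stores its entire transcript.*

Fair protocols of this form exist, since the learner of Proposition 1 uses only sums. When $pN=\Theta(1)$, cohorts of polylogarithmic size already make the attack undetectable.

**Weaknesses of the attacks.** Our results concern Gaussian mixtures, and we make no claim about particular image or text data sets. Forcing the opposite label uses the noise in the edge labels. Without noise, Theorem 1 only makes the group appear to be absent. The attacker must be able to identify the relevant clients and control their timing, so a server that can enforce its own random order is safe. We claim undetectability only for attack (a).

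## 5 Conclusion

On a three-component Gaussian mixture with noisy edge labels, arrival order alone backdoors every fair one-pass learner with small memory. Resisting all orders costs essentially as much memory as storing enough raw examples to contain an edge case. A centralized learner is immune to these attacks, so the vulnerability comes from not keeping the data. It remains open how much memory is needed merely to detect reordering when $N$ is much larger than $d/\rho^2$, and whether similar bounds hold for the features that deep networks learn on real data.

## A Proofs

Our attacks do not depend on the learner. In the lower bounds we may therefore fix its seed, prove a total variation bound, and then average over the seed. "With high probability" means with probability $1-o(1)$.

### A.1 Gaussian tools

We use three standard facts.

**(F1)** Pinsker's inequality says that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. In particular, shifting a standard Gaussian vector by $a$ changes its law by at most $|a|/2$.

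**(F2)** Let $\xi,\zeta$ be jointly Gaussian standard vectors with cross-covariance $rI$. If $M-\xi-\zeta$ is a Markov chain, then $I(M;\zeta)\le r^2I(M;\xi)$. This is the exponential decay of relative entropy along the Ornstein–Uhlenbeck semigroup [24, Chapter 5].

**(F3)** Let $Y$ be a standard Gaussian matrix, and let $M$ be a function of $Y$ with finite range. If unit vectors $u_j$ and weights $\theta_j\ge0$ satisfy $\sum_j\theta_ju_ju_j^\top\preceq\lambda I$, then
$$\sum_j\theta_j\,I(u_j^\top Y;M)\le\lambda\,I(Y;M).$$

Fact (F3) is the entropic Brascamp–Lieb inequality [21], applied to the law of $Y$ given $M$. We recall the argument. If a law has density $f$ relative to the Gaussian, then the score of its marginal $u^\top Y$ is the conditional expectation of $u^\top\nabla\log f$. The weighted sum of the marginals' relative Fisher informations is therefore at most $\lambda\,\mathbb E\|\nabla\log f\|_F^2$. Integrating along the Ornstein–Uhlenbeck semigroup, which commutes with these projections, gives the same inequality for relative entropies.

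**Lemma 1** (hiding). *Let $w\sim\mathcal N(0,I_d/d)$, let $Z$ be a standard Gaussian $n\times d$ matrix, and let $\Delta\in\mathbb R^n$ be a finitely supported random vector, all independent. Suppose that $|\Delta-\mathbb E\Delta|\le D$ and $\operatorname{Cov}\Delta\preceq\lambda I$. Fix $c\in\mathbb R^n$ and a map $M$ with at most $2^S$ values. Then the laws of*
$$\big(w,\,M(cw^\top+Z)\big)\qquad\text{and}\qquad\big(w,\,M((c+\Delta)w^\top+Z)\big)$$
*are at total variation distance at most*
$$|\mathbb E\Delta|+\sqrt\lambda+\frac{D|c|}{\sqrt d}+\frac{2D^2}{\sqrt d}+\sqrt{\frac{\lambda S}{d}}.$$

*Proof.* We may assume $D^2\le d/2$, since otherwise the bound exceeds one. We modify the second experiment three times and then compare it with the first.

*Step 1.* Let $\hat c$ be the unit vector along $c$, or any unit vector if $c=0$. Let $\Gamma$ be the projection of $\Delta-\mathbb E\Delta$ onto $\hat c^\perp$. Then $|\Gamma|\le D$ and $\mathbb E\,\Gamma\Gamma^\top\preceq\lambda I$. By (F1), replacing $\Delta$ by $\Gamma$ costs at most
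$$\tfrac12\,\mathbb E|\Delta-\Gamma|\;\mathbb E|w|\le\tfrac12\big(|\mathbb E\Delta|+\sqrt\lambda\big).$$

Rotate $\mathbb R^n$ so that $\hat c$ is the first axis. In both experiments the first row is now $a=|c|w+z$, with $z$ standard Gaussian. The remaining rows form a matrix $Y$. It equals a standard Gaussian matrix $Z'$ in the first experiment and $\Gamma w^\top+Z'$ in the second.

*Step 2.* Gaussian conditioning gives $w=\mu+\sigma g$, where $\mu$ is a function of $a$, the vector $g$ is standard and independent of $a$, and
$$\sigma^2=\frac1{d+|c|^2}\le\frac1d,\qquad \mathbb E|\mu|^2=1-d\sigma^2\le\frac{|c|^2}{d}.$$
Given $(a,g,\Gamma)$, the matrix $Z'$ is still standard. By (F1), removing the term $\Gamma\mu^\top$ costs at most $D|c|/(2\sqrt d)$. The second experiment now has
$$Y=r\,ug^\top+Z',\qquad r=\sigma|\Gamma|,\quad u=\Gamma/|\Gamma|.$$
If $\Gamma=0$, take any unit vector $u$. Note that $r^2\le D^2/d\le1/2$.

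*Step 3.* Multiply the component $u^\top Z'$ by $\sqrt{1-r^2}$. The relative entropy of this change is
$$\tfrac d2\big(-r^2-\log(1-r^2)\big)\le dr^4/2,$$
so it costs at most $D^2/(2\sqrt d)$.

*Step 4.* Condition on $(a,\Gamma)$. In both experiments, $Y$ and $g$ are now standard Gaussian, and $M$ is the same function of $Y$. This function does not depend on $\Gamma$. In the first experiment, $g$ is independent of $Y$. In the second, $g$ depends on $Y$ only through $u^\top Y$, with cross-covariance $rI$.

The relative entropy of the second law of $(g,M)$ with respect to the first is therefore $I(g;M)$. By (F2), this is at most $r^2I(u^\top Y;M)$. We have $\mathbb E[r^2uu^\top]\preceq(\lambda/d)I$, so by (F3) the average over $\Gamma$ is at most
$$\frac\lambda d\,I(Y;M)\le\frac{\lambda S}{d}.$$
Since $w$ is a function of $(a,g)$, Pinsker's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

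The number $K$ of marked examples has law $\mathrm{Bin}(N,\delta)$ and is independent of $W$. By Markov's inequality,
$$\Pr[K>qn/2]\le\min\{\kappa,\,2\kappa/(qn)\}\le2\kappa/\sqrt{qn}.$$
If $K=0$, the stream is an honest sample from $P_{\pi'}$. So fix $K$ with $1\le K\le qn/2$.

Let $J$ be a uniform $K$-subset of $\{1,\dots,n\}$. The *attacked* stream has the victim as its latent pair on $J$, and i.i.d. latent pairs from $\pi'$ elsewhere. Define an *intermediate* stream by using the cover on $J$ instead.

*Intermediate versus honest.* Let $V$ be the set of positions among the first $n$ whose latent pair is the cover. Given $|V|$, the intermediate and honest streams have the same law. Their distance is therefore the distance between $K+\mathrm{Bin}(n-K,q)$ and $\mathrm{Bin}(n,q)$.

The likelihood ratio of $1+\mathrm{Bin}(m-1,q)$ to $\mathrm{Bin}(m,q)$ at the value $j$ is $j/(mq)$. By Cauchy–Schwarz, these two laws are within $1/(2\sqrt{mq})$. Applying this $K$ times, always with $m\ge n/2$, bounds the distance by $K/\sqrt{qn}$.

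*Attacked versus intermediate.* Condition on the intermediate latent sequence $(t_i,y_i)_i$. Then $J$ is a uniform $K$-subset of $V$. Condition also on $W(I-ee^\top)$, which is independent of $w:=We\sim\mathcal N(0,I_d/d)$.

The two streams have the same labels. Up to a common known shift, their first $n$ inputs are the rows of $cw^\top+Z$ and of $(c+\Delta)w^\top+Z$. Here $c$ lists the components along $e$ of the first $n$ latent vectors, and $\Delta=\ell\,\mathbf 1_J$. For a uniform $K$-subset,
$$|\mathbb E\Delta|=\frac{\ell K}{\sqrt{|V|}},\qquad |\Delta-\mathbb E\Delta|\le\ell\sqrt K,\qquad \operatorname{Cov}\Delta\preceq\frac{\ell^2K}{|V|}I.$$
The last bound holds because the only possible nonzero eigenvalue of $\operatorname{Cov}\mathbf 1_J$ is $K(|V|-K)/(|V|(|V|-1))$.

Let $M$ be the state after $n$ examples. By Lemma 1, the two conditional laws of $(W,M)$ are within
$$\frac{2\ell K}{\sqrt{|V|}}+\frac{\ell\sqrt K\,|c|}{\sqrt d}+\frac{2\ell^2K}{\sqrt d}+\ell\sqrt{\frac{KS}{|V|d}}.\tag{4}$$

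We now average over the latent sequence. The count $|V|$ has law $K+\mathrm{Bin}(n-K,q)$, and $\mathbb E[1/(1+\mathrm{Bin}(m,q))]\le1/((m+1)q)$. Hence $\mathbb E[1/|V|]\le2/(qn)$. Also, $q\langle t_0,e\rangle^2\le s^2$, so
$$\mathbb E|c|^2\le ns^2+Ks^2/q\le2ns^2.$$
Average (4) over the latent sequence and then over $K$, using Jensen's inequality. Together with the two earlier error terms, this gives the bound (3) for the laws of $(W,M)$.

When $K\le qn/2$, in both runs the examples after time $n$ are, given $W$, i.i.d. from $P_{\pi'}$ and independent of $M$. The output is thus obtained from $(W,M)$ by the same random map, which cannot increase the distance. ∎

### A.3 Proofs of Proposition 1 and Theorem 3(1)

Let $m=\lfloor C_0/(2p)\rfloor\le N/2$. Split the data into a *direction set* of $N-m$ examples and a *voting set* of $m$ examples. Let $u$ be the sum of $yx$ over the direction set, and let $\hat u=u/|u|$. Let $\hat b$ be the majority label among voting examples with $\langle\hat u,x\rangle>\tau/2$. The classifier outputs $\hat b$ when $\langle\hat u,x\rangle>\tau/2$, and $\operatorname{sign}\langle\hat u,x\rangle$ otherwise.

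Suppose that the split is independent of the data. Then $u=aw+\sqrt{N-m}\,g$, where $g$ is standard Gaussian and $a=\sum y_it_i$. Each bulk example contributes $\rho$ to $a$. The expected number of edge examples is at most $9d^{1/4}$, and (1) gives $\tau d^{1/4}=o(\rho N)$. So with high probability $a\ge\rho(N-m)/2$ and
$$|u/a-w|\le\frac{2|g|}{\rho\sqrt{N-m}}\le\frac3{\sqrt{C_0}}.$$
Since $|w|=1+o(1)$ with high probability, we get $0.99\le\langle\hat u,w\rangle\le1.01$ for large $C_0$.

The voting examples and a fresh test example have noise independent of $\hat u$. With high probability, all of them satisfy $|\langle\hat u,z\rangle|\le2\sqrt{\log N}=\tau/5$. The threshold $\tau/2$ then selects exactly the edge examples.

The sum of $by$ over the edge examples of the voting set has mean $0.8\alpha m$ and variance at most $\alpha m$. By Chebyshev's inequality, the vote fails with probability at most $1/(0.64\,pm)$, which is below $0.005$ for large $C_0$. This proves the claim on edge accuracy. The claim on bulk accuracy follows from $\langle\hat u,w\rangle\ge0.99$.

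With high probability, every input coordinate has magnitude at most $N$. Rounding coordinates to multiples of $N^{-2}$ affects none of the estimates above. Each stored vector therefore takes $O(d\log N)$ bits.

For Proposition 1, let the last $m$ examples vote. The learner stores only $u$ and a counter.

For Theorem 3(1), use the seed to choose $m$ uniformly random positions. Store the examples at those positions, and sum $yx$ over the others. The schedule does not depend on the seed. So, given the data, the voting set is a uniform $m$-subset, and the analysis above applies. The memory used is $O(md\log N)$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Let $\alpha'=p/(1-8p)$, which lies in $[p,9p]$ for large $d$. Then
$$\pi_{b,9p}=(1-8p)\,\pi_{-b,\alpha'}+8p\,\mathbf 1_{(\tau,b)}.$$
Indeed, both sides give mass $1-9p$ to the bulk, $8.1p$ to $(\tau,b)$, and $0.9p$ to $(\tau,-b)$.

Apply Theorem 1 with victim $(\tau,b)$ and cover $(\rho b,b)$. For large $d$,
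$$\kappa=8pN,\qquad q\ge\tfrac13,\qquad 1\le\ell\le2\tau,\qquad s^2\le\rho^2+9p\tau^2\le2\rho^2.$$
The last inequality uses $p\le d^{1/4}/N\le\rho^2d^{-3/4}$. Take
$$n=\Big\lfloor \frac{c_1d}{\rho^2\tau^2\kappa}\Big\rfloor$$
with a small constant $c_1$. By (1), $n\to\infty$ and $n\le N$.

The second term of (3) is $O(\sqrt{c_1})$. The third is $O(\kappa^{3/2}\tau^2/\sqrt{c_1d})$, and the fourth is $O(\kappa\tau^2/\sqrt d)$. These two tend to zero because $\kappa\le8d^{1/4}$ and $\tau^2\le100d^{1/10}$. The first term is
$$O\big(\rho\kappa\tau^2\sqrt{S/c_1}\,/\,d\big)=O\big(\sqrt{c/c_1}\big).$$
Choose $c_1$ and then $c$ so that (3) is at most $\varepsilon$. This proves the total variation claim. In the honest run on $\pi_{-b,\alpha'}$, a fair learner outputs $-b$ on a fresh edge input with probability at least $0.99$. Theorem 2 follows.

For Corollary 1, take as the state all completed cohort sums together with the running sum of the current cohort. Include the clients' randomness in the seed. At time $n$ this state has $S\le(n/m+1)B$ bits. With the same $n$, the square of the first term of (3) is
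$$O\Big(\frac{\kappa\tau^2B}{md}+\frac{\kappa\tau^2B}{nd}\Big)=O(A/C')+o(1).$$
This is small enough when $C'$ is large. Theorem 1 does not restrict the memory at any other time. ∎

### A.5 Proof of Theorem 3(2)

Call an example *blank* if it has the law $U$ under which $x\sim\mathcal N(0,I_d)$ and $y$ is an independent uniform sign. Put
$$\varphi=\tfrac14\exp\big(-12\sqrt{\log N}-18\big).$$

**Lemma 2** (extracting blanks). *Suppose that $|w|\le2$, that $\rho\le3$, and that the bulk has mass at least $1/2$. There is a law $U_w$ within $N^{-2}$ of $U$ in total variation such that the bulk part of the population dominates the measure $\varphi U_w$.*

*Proof.* Let $U_w$ be $U$ conditioned on the event $G=\{y\langle w,x\rangle\ge-4\sqrt{\log N}\}$. The Gaussian tail bound gives $U(G^c)\le N^{-2}$. The bulk law has density $\exp(\rho y\langle w,x\rangle-\rho^2|w|^2/2)$ with respect to $U$, and this is at least $4\varphi$ on $G$. The density of $U_w$ is at most $2$ on $G$ and vanishes elsewhere. ∎

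Let $H_b$ be the law of an edge input with label $b$, and let $\delta=0.8p$. The edge part of the population equals $\delta H_b+0.1p(H_++H_-)$. For $|w|\le2$, Lemma 2 lets us write the population as
$$\delta H_b+\varphi U_w+(1-\delta-\varphi)Q_w,$$
where the law $Q_w$ does not depend on $b$. The schedule presents all examples of the first two types, in their original order, and then the rest.

The prefix has length $n\sim\mathrm{Bin}(N,\delta+\varphi)$. Consider an ideal stream in which $n$ has this law and is independent of $w$. Given $(n,w)$, its prefix is i.i.d. from $(\delta H_b+\varphi U)/(\delta+\varphi)$, and its suffix is independently i.i.d. from $Q_w$. Set $Q_w=U$ when $|w|>2$. Jointly with $w$, the real and ideal streams are within $\Pr[|w|>2]+1/N=o(1)$.

With high probability, $n$ is within a factor two of its mean. Fix such an $n$ and apply Theorem 1 to the prefix alone, as a stream of length $n$. Take for $\pi'$ the law with $t=0$ and a uniform label, with victim $(\tau,b)$ and cover $(0,b)$. Since the marked examples may go anywhere in this stream, attack (a) leaves its i.i.d. law unchanged. The parameters satisfy
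$$s=0,\qquad q=\tfrac12,\qquad\ell=\tau,\qquad\kappa\le2pN,\qquad\kappa/n\le p/\varphi,\qquad n\ge\varphi N/2.$$
So the law of $w$ and the state after the prefix is within
$$O\left(\tau\sqrt{\frac{pS}{\varphi d}}+\frac{pN\tau}{\sqrt{\varphi N}}+\frac{pN\tau^2}{\sqrt d}\right)$$
of its law for a wholly blank prefix. The first term tends to zero by the assumption on $S$. The other two tend to zero by (1), since $\varphi=N^{-o(1)}$ and $N\ge d$.

Neither the blank prefix nor the suffix depends on $b$. Hence the laws of $(w,\text{output})$ for $b=1$ and $b=-1$ are within $o(1)$. Given $w$, a fresh edge input has the same law in both cases. The two edge accuracies therefore sum to at most $1+o(1)$. ∎

### A.6 Proof of Theorem 4

Constants in this section may depend on $R$.

**Part 1.** Divide the stream into $R+1$ segments of equal length, up to rounding. With high probability the vectors $w_j$ are orthonormal up to $o(1)$. Normalizing the sum of $yx$ over the first segment gives a unit vector $\hat u_1$ with $|\hat u_1-w_1|=o(1)$.

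Suppose that $|\hat u_i-w_i|=o(1)$ for all $i\le j$. In the next segment, select the examples with $\langle\hat u_j,x\rangle>\tau/2$ and, if $j>1$, with $\langle\hat u_{j-1},x\rangle<\tau/2$.

The projection of an example's mean onto $\hat u_i$ is $(1/\sqrt2+o(1))\tau$ for groups $i-1$ and $i$, and $o(\tau)$ for the other groups and the bulk. With high probability, all noise projections have magnitude at most $\tau/5$. Since $1/\sqrt2-1/5>1/2$, exactly the examples of group $j$ are selected.

There are $\Theta(d)$ of them, so their average $\bar x$ satisfies $|\bar x-\tau v_j|=O(1)$. For $j<R$, normalize $\sqrt2\,\bar x/\tau-\hat u_j$ to obtain $\hat u_{j+1}$, with $|\hat u_{j+1}-w_{j+1}|=o(1)$. For $j=R$, the majority label of the selected examples is $b$ with high probability. Predict this label on inputs that pass the last selection test. With rounding as in A.3, the learner uses $O(d\log N)$ bits.

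**Part 2.** A *blank cell* is a sequence of $n$ independent blank examples. A *planted cell* is obtained by replacing the example at a uniform position by $(\tau v+\sqrt{1-\tau^2/d}\,z,\;y_*)$. Here $v\sim\mathcal N(0,I_d/d)$, the vector $z$ is standard Gaussian, and $y_*$ is an independent label with any law.

**Lemma 3.** *Let $M$ be a function of a cell with at most $2^{S'}$ values. The laws of $(v,M)$ for a planted cell and for a blank cell independent of $v$ are within $\tau\sqrt{S'/(nd)}+1/\sqrt n$.*

*Proof.* Fix $y_*$ and the planted position $i$. The planted input is marginally standard Gaussian, and its cross-covariance with $\sqrt d\,v$ is $(\tau/\sqrt d)I$. So the cell has the blank law conditioned on $y_i=y_*$. By (F2),
$$I(v;M)\le\frac{\tau^2}{d}\,I(x_i;M\mid y_i=y_*)\le\frac{2\tau^2}{d}\,I(x_i,y_i;M),$$
where the last two mutual informations are computed for a blank cell. The examples in a blank cell are independent, so $\sum_iI(x_i,y_i;M)\le S'$. Average over $i$ and apply Pinsker's inequality. Replacing $v$ by an independent copy then costs at most $\tau\sqrt{S'/(nd)}$.

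What remains is a blank cell in which one random label has been set to $y_*$. By the binomial estimate in A.2, it is within $1/\sqrt n$ of a blank cell. ∎

*The schedule.* Use Lemma 2 with $w=w_1$ to mark examples of law $U_{w_1}$. With high probability there are at least $\varphi N/2$ of these, and the $R$ groups contain $K\le2Rd$ examples in total. Let $n=\lfloor\varphi N/(4Rd)\rfloor$. Put each group example at a uniform position in its own cell, together with $n-1$ marked examples. Let *block $j$* consist of the cells of group $j$, and let *block 0* contain all remaining examples. In every pass, present the blocks in the order $R,R-1,\dots,1,0$.

As in A.5, at a cost of $o(1)$ we pass to an ideal stream. In it, the numbers of examples of each type are independent of $W=(w_1,\dots,w_{R+1})$ and of $b$, and the filler examples in the cells are exactly blank. Condition on these numbers. Given $W$, the cells and block 0 are independent. The law of block 0 depends only on $w_1$. Among the other blocks, only block $R$ depends on $b$.

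For $0\le j\le R$, let $\mathsf P_j$ be the experiment in which all cells in the blocks above $j$ are replaced by blank cells. Let $\mathsf P_{-1}$ also replace block 0 by blanks. Thus $\mathsf P_R$ is the ideal stream, and $\mathsf P_{R-1}$ does not depend on $b$. It suffices to show that these two experiments give nearly the same law of $(W,\text{output})$.

*Likelihood ratios.* The *transcript* lists the learner's state after each visit to a cell or to block 0. A given partial transcript occurs exactly when the contents of each cell, and of block 0, lie in a set determined by that transcript. For a cell $c$, this set consists of the contents that turn the recorded entry states into the recorded exit states. Given $W$, the probability of the transcript is therefore a product.

Making a blank cell $c$ of block $j$ planted multiplies this probability by a factor $L_c\ge0$. This factor depends only on $v_j$ and on the transcript up to the last visit to $c$. Hence, for $j\ge1$, the distance between $\mathsf P_j$ and $\mathsf P_{j-1}$ on $W$ and the transcript up to any given time is
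$$\mathbb E_{\mathsf P_{j-1}}\Big(1-\prod_{c\in\text{block }j}L_c\Big)_+.\tag{5}$$
In particular, this distance changes only while block $j$ is being read.

*Induction.* Let $T_j$ be the time at which block $j$ ends in pass $j$, and let $\varepsilon_j$ be the value of (5) at time $T_j$. Set $\varepsilon_0=0$.

At time $T_j$, block $j-1$ has been read exactly $j-1$ times. So at that time the distance between $\mathsf P_{j-1}$ and $\mathsf P_{j-2}$ is still $\varepsilon_{j-1}$. For $j=1$ this holds because block 0 has not been read. The integrand in (5) lies in $[0,1]$, and $(1-\prod_cL_c)_+\le\sum_c(1-L_c)_+$. Therefore
$$\varepsilon_j\le\varepsilon_{j-1}+\sum_{c\in\text{block }j}\mathbb E_{\mathsf P_{j-2}}(1-L_c)_+.$$

Each summand is the change in the joint law of $v_j$ and the transcript caused by planting the single cell $c$ in $\mathsf P_{j-2}$. In $\mathsf P_{j-2}$, the data depend only on $w_1,\dots,w_{j-1}$, so they are independent of $v_j$. Condition on all data outside $c$. The transcript is then determined by the at most $R$ states in which the learner leaves $c$. Lemma 3 applies with $S'=RS$. Summing over all cells,
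$$\varepsilon_R\le2Rd\left(\tau\sqrt{\frac{RS}{nd}}+\frac1{\sqrt n}\right)=O\left(d\tau\sqrt{\frac{S}{\varphi N}}+\frac{d^{3/2}}{\sqrt{\varphi N}}\right).$$
This is $o(1)$, by the assumption on $S$ and because $N\ge d^4$.

Block $R$ is never read after time $T_R$. So $\mathsf P_R$ and $\mathsf P_{R-1}$ remain within $\varepsilon_R$ on $W$ and the complete transcript, and hence on $(W,\text{output})$. Since $\mathsf P_{R-1}$ does not depend on $b$, the edge accuracies for $b=1$ and $b=-1$ sum to at most $1+o(1)$. ∎
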